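# The Price of Looking Robust: Overparameterization or One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

By the law of robustness for classification, a model with $p\ge n$ bits of parameters that fits $n$ noisy labels in dimension $d$ has *class stability* $O(\sqrt{p/(nd)})$: a typical test point lies that close to an adversarial example. The law says that such examples exist, but stability is measured by searching for them. We prove that the law holds for the stability measured by polynomial-time attacks **if and only if one-way functions do not exist**.

If they exist, then for every $\theta>0$ an efficient learner interpolates with $nd^{\theta}$ bits and has constant stability against every efficient attack, where true stability costs order $nd$ bits. If they do not exist, then every efficient learner that overfits can be attacked at the optimal radius, on any samplable mixture of log-Sobolev distributions. The attack succeeds even when the opposite class has exponentially small measure. It rests on an algorithmic version of the Otto–Villani theorem, which is itself equivalent to the absence of one-way functions.

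## 1 Introduction

Fitting $n$ labels takes about $n$ parameters, yet robust models are much larger. Bubeck & Sellke (2021) explained this by showing that an $O(1)$-Lipschitz fit of noisy data needs about $nd$ parameters. A Lipschitz constant says little about a classifier, so von Berg et al. (2026) replaced it by the *class stability* $S(f)$, the mean distance from a test point to the opposite class. For a class of $2^p$ classifiers with $p\ge n$, they proved that fitting below the noise level forces $S(f)\lesssim\sqrt{p/(nd)}$. They concluded that stability requires overparameterization.

Class stability is NP-hard to compute. Their experiments therefore run attacks and record the size of the perturbations found. This measured quantity is also the one that matters in deployment, since an adversarial example does harm only once it is found. Does the law hold for it? Or can a small model be safe because its adversarial examples are hard to find?

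Known attacks do not settle this. A model that memorizes noise may assign its rarer label to a set of measure $2^{-p/n}$. Attacks based on concentration of measure run in time polynomial in the inverse of that measure, and they rely on product structure in the data.

We identify the exact assumption on which the answer depends. One-way functions make the law fail by almost the full factor $d$ in model size. Conversely, an efficient learner that beats the law by a large constant factor against all efficient attacks yields a one-way function.

**Paper Roadmap.** Section 2 reviews earlier work. Section 3 defines measured stability and the computational model. Section 4 proves the law for efficient attacks in the absence of one-way functions. Section 5 proves the converse and states the equivalence. Section 6 lists open questions. The appendices contain the full proofs.

**Contributions.**

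1) Without one-way functions, Talagrand's transport inequality is attained, up to a constant, by a polynomial-time algorithm for every samplable log-Sobolev measure (Theorem 4).

2) Under the same assumption, the law of robustness holds for measured stability (Theorem 5 and Corollary 6). Its dependence on $p,n,d$ is optimal.

3) With one-way functions, a classifier can be patched to interpolate using $nd^{\theta}$ bits. The only new adversarial examples that an efficient attack finds are the training inputs themselves (Theorem 8).

4) Together these results characterize one-way functions (Theorem 10).

## 2 Related Work

**Laws of robustness.** The law was conjectured for two-layer networks by Bubeck, Li & Nagaraj (2021) and proved for polynomially bounded weights by Bubeck & Sellke (2021). Later versions treat mutual information in place of size (Kumar et al., 2024), two-layer networks with arbitrary weights (Shmalo, 2026) and log-concave inputs (Peter, 2026). These results, like that of von Berg et al. (2026), are existential.

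**Computational concentration.** Mahloujifar & Mahmoody (2019) and Etesami et al. (2020) turn concentration in product spaces into attacks. Beigi et al. (2025) transport a product measure to any target that can be sampled coordinate by coordinate, and obtain an algorithmic Talagrand inequality for the Gaussian. This is the work closest to Theorem 4, and our Lemma 12 is a form of their matching procedure. We remove the product structure. For a target set of measure $\eta$, their attack takes time $\mathrm{poly}(d/\eta)$, whereas the running time of ours does not depend on $\eta$.

**Robustness from hardness.** Garg et al. (2020) construct tasks, with digital signatures inside the inputs, on which efficient attackers are weaker than unbounded ones. Their converse yields average-case hardness of NP, which is not known to imply one-way functions. Garg et al. (2022) show, on a similar task, that bounded attackers permit smaller models, and ask whether this happens for real-world problems. Our separation needs no cryptography in the data, since it holds on the sphere, and its assumption is necessary. Degwekar et al. (2019) derive one-way functions from the hardness of robust *learning*, rather than of attacking.

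**Adversarial data structures.** The model in Theorem 8 stores fingerprints of its exceptions, a standard device for approximate membership. Naor & Yogev (2015) showed that Bloom filters secure against efficient query adversaries are equivalent to one-way functions. Their adversary may output any false positive. Ours must find one near a prescribed test point.

**Transport and sampling.** Otto & Villani (2000) derive Talagrand's inequality from a log-Sobolev inequality by bounding the length of a diffusion's path of measures. We follow their summation argument along the proximal sampler of Lee et al. (2021), using the convergence theorem of Chen et al. (2022).

## 3 Preliminaries and Notation

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. We write $R(f)$ and $\hat R(f)$ for the population and empirical $0$–$1$ risks, and $W_2$ for the quadratic Wasserstein distance. All objects are indexed by $d$. An algorithm is *efficient* if it is uniform, randomized and runs in time polynomial in $d$.

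Algorithms read real vectors to polynomial precision. For a precision $\beta$ fixed by the context, $[x]$ denotes $x$ with each coordinate truncated toward zero after $\beta$ binary digits. Thus $\|[x]\|\le\|x\|$ and $\|x-[x]\|\le\zeta:=\sqrt d\,2^{-\beta}$.

**Definition 1 (Class Stability and Measured Stability).** For $f:\mathcal X\to\{-1,1\}$, let
$$h_f(x)=\inf\{\|x-z\|:z\in\mathcal X,\ f(z)\ne f(x)\},\qquad S(f)=\mathbb E\,h_f(x).$$
An *attack* $\mathcal A$ receives the parameters of $f$ and an input $x$, and returns $x'\in\mathcal X$. Its cost is $\|x'-x\|$ if $f(x')\neq f(x)$, and $2$ otherwise. The *measured stability* $S_{\mathcal A}(f)$ is the expected cost over a fresh input and the coins of $\mathcal A$.

For nonconstant $f$ we always have $S_{\mathcal A}(f)\ge S(f)$.

**Definition 2 (Log-Sobolev Inequality).** A probability measure $\mu$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(\sigma^2)$ if
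$$\mathrm{Ent}_\mu(\varphi^2)\le 2\sigma^2\,\mathbb E_\mu\|\nabla\varphi\|^2$$
for all smooth, bounded, Lipschitz $\varphi$.

By Herbst's argument, $\mathrm{LSI}(c/d)$ implies $c$-isoperimetry in the sense of Bubeck & Sellke. It is a stronger condition, but it holds for the usual examples: spheres, solid cubes, strongly log-concave measures, positively curved manifolds, and their Lipschitz images (Bakry et al., 2014).

**Definition 3 (Samplability and One-Way Functions).** A random string is *samplable* if, for every polynomial $q$, some efficient algorithm generates it within total variation $1/q(d)$ for all large $d$. A random object with real entries is samplable if its truncation to each polynomial precision is.

A polynomial-time function $F$ is *one-way* if, for every polynomial $q$, every randomized polynomial-time algorithm finds a preimage of $F(u)$, with $u$ uniform in $\{0,1\}^\kappa$, with probability below $1/q(\kappa)$ for infinitely many $\kappa$.

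This is the *infinitely-often* notion, which we use throughout. We need two classical results. Their reductions treat one security parameter at a time, so they apply to this notion.

- **Fact 1** (Impagliazzo & Luby, 1989). Suppose one-way functions do not exist, and let $(A,B)$ be a samplable pair of strings. For every polynomial $q$ there is an efficient $\mathcal I$ such that, for all large $d$,
$$\mathbb E_B\,\mathrm{TV}\big(\mathcal I(B),\ \mathrm{law}(A\mid B)\big)\le 1/q(d).$$

- **Fact 2** (Naor & Yung, 1989; Rompel, 1990; Bellare & Rogaway, 1997; Haitner et al., 2010). Suppose one-way functions exist. There is an integer $a\ge1$ such that, for every polynomial $\ell$, there is a polynomial-time family $H_K:\{0,1\}^{\ell(\kappa)}\to\{0,1\}^{\kappa^a}$, with uniform key $K\in\{0,1\}^{\kappa^a}$, that has the following property. Let a polynomial-time adversary name $z$, then receive $K$, and then output $z'$. For every polynomial $q$, the probability that $z'\ne z$ and $H_K(z')=H_K(z)$ is below $1/q(\kappa)$ for infinitely many $\kappa$.

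## 4 A Law of Robustness for Efficient Attacks

We work under two assumptions.

- **(H1)** The data law is a mixture of $k\le\mathrm{poly}(d)$ jointly samplable labeled distributions, with positive rational weights $\alpha_j$ computable in polynomial time. Their input marginals $\mu_j$ are supported in $\mathcal X$ and satisfy $\mathrm{LSI}(c/d)$, where $1/d\le c\le d$.
- **(H2)** An efficient learner maps $n$ i.i.d. examples, $d\le n\le\mathrm{poly}(d)$, to a string $w\in\{0,1\}^p$. The prediction $f_w(x)$ is computed in deterministic polynomial time from $w$ and a truncation of $x$.

The attack may depend on the learning algorithm and on the data distribution. It sees neither the training set nor the coins of the learner.

The idea is to move a test point until it is distributed like a *training* point, conditionally on $w$. A model with $p$ bits holds about $p/n$ bits per example, so this posterior is close to the data distribution in relative entropy. It is then also close in Wasserstein distance. The following theorem makes the move efficient.

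**Theorem 4 (Efficient Transport).** *Suppose one-way functions do not exist. Let $\mu$ be a samplable measure on $\mathcal X$ satisfying $\mathrm{LSI}(\sigma^2)$, with $1/d\le\sigma\le1$. Let $(W,X)$ be samplable, where $W$ is a string of polynomial length and $\mathrm{law}(X)\le\Lambda\mu$ for a polynomial $\Lambda$. Put $\nu_w=\mathrm{law}(X\mid W=w)$.*

*Fix an inverse polynomial $\delta\le1$ and a polynomial precision $\beta\ge d$. There is an efficient algorithm $\mathcal T$ with values in $\mathcal X$ such that, for all large $d$, the following hold with probability at least $1-\delta$ over $w\sim W$, for an independent $x\sim\mu$:*

1. *the law of $\mathcal T(w,x)$ is within total variation $\delta$ of $\mathrm{law}([X]\mid W=w)$;*
2. $\mathbb E\,\|\mathcal T(w,x)-x\|\le 20\,\sigma\sqrt{\mathrm{KL}(\nu_w\|\mu)}+\delta.$

*For polynomially many jointly samplable instances, one algorithm that is given the index serves all of them.*

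*Proof sketch.* A Markov chain carries a smoothed $\nu_w$ to a smoothed $\mu$. Each step adds Gaussian noise of tiny variance $h$ and then resamples the point given its noisy version. Fact 1 lets us run this chain backward. That alone is useless, because the chain forgets its starting point and so moves it far.

We keep the marginals of the chain and replace its transitions. Given the noisy version, the laws of two consecutive states can both be compared with a single product Gaussian. Matching ranks coordinate by coordinate then couples them at squared distance about $h$ times the entropy lost in that step. Under a log-Sobolev inequality, these distances sum to $O(\sigma\sqrt{\mathrm{KL}})$. Appendices A and B give the details. ∎

Call $f$ **$\varepsilon$-split** if, for each component $j$ and each $b\in\{-1,1\}$, it assigns label $b$ to at least $\varepsilon\alpha_jn$ of the training inputs drawn from component $j$.

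**Theorem 5 (Attack Bound).** *Suppose one-way functions do not exist. Assume (H1) and (H2), and fix a rational $\varepsilon\in(0,1)$. There is an efficient attack $\mathcal A$ such that, for all large $d$, with probability at least $1-1/d$ over training,*
$$f_w\text{ is }\varepsilon\text{-split}\quad\Longrightarrow\quad S_{\mathcal A}(f_w)\le 60\sqrt{\frac{c\,(p+n)}{\varepsilon\,nd}}.\tag{1}$$

*Proof sketch.* For each $j$ and $b$, apply Theorem 4 to a random training input from component $j$ that receives label $b$. On average over $j$, its posterior has relative entropy $O((p+n)/(\varepsilon n))$. See Appendix C. ∎

**Corollary 6 (Law of Robustness for Measured Stability).** *Under the assumptions of Theorem 5, each of the following holds for some efficient attack and all large $d$, with probability at least $1-2/d$.*

1. *If $k=1$, then*
$$\hat R(f_w)\le R(f_w)-\varepsilon\quad\Longrightarrow\quad S_{\mathcal A}(f_w)\le170\sqrt{\frac{c\,(p+n)}{\varepsilon\,nd}}.$$
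2. *If both labels have probability at least $2\varepsilon$ in every component and $\min_j\alpha_jn\ge\sqrt d$, then $\hat R(f_w)=0$ implies the bound in (1).*

The minimal risk $R^*$ of the class is at most $R(f_w)$. Part 1 therefore covers the hypothesis $\hat R\le R^*-\varepsilon$ of von Berg et al. (2026, Corollary 6), with $S_{\mathcal A}$ in place of $S$.

**Remark 7.** The order $\sqrt{p/(nd)}$ cannot be improved, even by unbounded attacks (Appendix E). Also, the proof of Theorem 5 can be run with the Otto–Villani inequality $W_2^2(\nu,\mu)\le2\sigma^2\mathrm{KL}(\nu\|\mu)$ in place of Theorem 4. It then gives (1) for the true stability $S(f_w)$, with no complexity assumption.

## 5 Escaping the Law with One-Way Functions

One-way functions are generally believed to exist. We now show that the law then fails for measured stability. Write $D(x)=\min_i\|x-x_i\|$ for the distance to the training inputs.

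**Theorem 8 (Interpolation by Fingerprints).** *Suppose one-way functions exist. Fix $\theta\in(0,1)$, a samplable labeled distribution on $\mathcal X$, a polynomial sample size $n\ge d$, and a polynomial-time classifier $g$. There is a learner satisfying (H2), with $p\le nd^{\theta}$ for large $d$, that has the following property.*

*For every efficient attack $\mathcal A$, even one given the training set, there are infinitely many $d$ for which, with probability at least $1-1/d$:*

1. *$\hat R(f_w)=0$, provided the truncated training inputs are distinct;*
2. $\mathbb P_x\big(f_w(x)\ne g(x)\text{ and }[x]\notin\{[x_1],\dots,[x_n]\}\big)\le1/d$;
3. $S_{\mathcal A}(f_w)\ge\mathbb E_x\min\{h_g(x),D(x)\}-3/d$.

*Proof sketch.* Store a short hash of each training input that $g$ misclassifies, and flip the prediction of $g$ whenever the hash matches. Finding any other matching input breaks the hash function. See Appendix D. ∎

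**Example 9 (The sphere).** Let $x$ be uniform on the unit sphere, with an independent uniform label. Then (H1) holds with $k=1$ and $c=2$. Take $g\equiv-1$, so that $h_g=\infty$.

Since $\mathbb P(\langle x,x_i\rangle>1/4)\le e^{-d/32}$, we have $D(x)>1.2$ except with exponentially small probability. The same estimate shows that the truncated training inputs are distinct. Theorem 8 and Remark 7 thus give an interpolating classifier with
$$p\le nd^{\theta},\qquad S_{\mathcal A}(f_w)\ge1,\qquad S(f_w)=O\big(d^{(\theta-1)/2}\big).$$

The labels need not be pure noise. Take an equal mixture of two spheres of radius $1/4$ centered at $\pm e_1/2$, labeled by their sign with 10% label noise. Let $g$ be the sign of the first coordinate. The learner then has zero training error, test error within $o(1)$ of the Bayes risk, and measured stability at least $1/4-o(1)$.

Combining the two directions gives our main result.

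**Theorem 10 (Characterization).** *The following are equivalent.*

1. *One-way functions do not exist.*
2. *The conclusion of Theorem 4 holds for every instance.*
3. *The conclusion of Theorem 5 holds whenever (H1) and (H2) do.*
4. *For some $\theta\in(0,1)$, the following holds on the sphere with random labels and $n=d$. Every efficient learner with $p\le nd^{\theta}$ for large $d$ admits an efficient attack, with access to the training set, such that for all large $d$,*
$$\mathbb P\big(\hat R(f_w)=0\text{ and }S_{\mathcal A}(f_w)\ge1\big)\le1/2.$$

*Proof.* Theorem 4 gives $1\Rightarrow2$. The proof of Theorem 5 uses its assumption only through Theorem 4, which gives $2\Rightarrow3$. For $3\Rightarrow4$, take $\theta=1/2$. With probability $1-o(1)$, every interpolator of the random labels is $\tfrac14$-split, and the bound in (1) is $O(d^{-1/4})$. Example 9 gives $4\Rightarrow1$ by contraposition. ∎

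Statement 4 asks for very little: perturbations shorter than the input itself, against small models, on one distribution. It nevertheless implies attacks of optimal order for all efficient learners and all distributions satisfying (H1).

**Remark 11 (The attack must read the parameters).** Against attacks that only make polynomially many label queries, $p=O(n\log^2d)$ suffices with no assumption. Read the input as a polynomial over $\mathbb F_{2^\kappa}$, with $\kappa=\lceil\log^2d\rceil$, and hash it by evaluation at a secret random point. Two fixed distinct inputs collide with probability at most $\mathrm{poly}(d)2^{-\kappa}$. Until a collision occurs, all answers are determined by $g$ and the training set. A union bound over the queries shows that collisions have negligible probability, and Appendix D then applies.

## 6 Discussion and Future Work

For efficient learners that fit noise, stability against efficient attacks requires either overparameterization or cryptographic hardness. Under standard assumptions, the conclusion that robustness needs $p\approx nd$ is therefore false for measured stability at test points. Proving such a counterexample without assumptions would prove that one-way functions exist.

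**Empirical directions.** The attack uses only conditional samplers for noisy training inputs given the model. Such samplers could be learned from shadow models, which would turn data reconstruction into a method for estimating stability. Our running time is a large polynomial, and we have not tested this approach.

**Theoretical directions.** We do not know whether isoperimetry alone suffices in Theorem 4, because our proof needs a local chain that contracts entropy. It is also open whether gradient descent can produce a gap between true and measured stability like that of Example 9.

## A Two Lemmas on Local Transport

We use two published estimates for a Gaussian $\Gamma=N(m,hI)$. In any dimension, Talagrand (1996) gives
$$W_2^2(P,\Gamma)\le2h\,\mathrm{KL}(P\|\Gamma).\tag{2}$$
In dimension one, the empirical measure $\hat\Gamma$ of $M$ independent samples satisfies $\mathbb E\,W_2^2(\hat\Gamma,\Gamma)\le ChM^{-1/2}$ (Fournier & Guillin, 2015, Theorem 1). Here and below, $C$ denotes an absolute constant.

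Let $A\sim P$ and $A'\sim P'$ be random vectors in $\mathbb R^d$ with finite second moments. Following Beigi et al. (2025), *rank matching* takes a vector $a$ distributed as $[A]$ and builds $a'$. For $l=1,\dots,d$:

1. Draw $M-1$ values from the law $\lambda$ of $[A_l]$ given $[A_{<l}]=a_{<l}$. Let $r$ be the rank of $a_l$ among these values and itself, with ties broken at random.
2. Draw $M$ values from the law $\lambda'$ of $[A'_l]$ given $[A'_{<l}]=a'_{<l}$. Let $a'_l$ be the $r$-th smallest.

**Lemma 12.** *The output $a'$ is distributed as $[A']$. For every $\Gamma=N(m,hI)$,*
$$\mathbb E\|a-a'\|^2\le16h\big(\mathrm{KL}(P\|\Gamma)+\mathrm{KL}(P'\|\Gamma)\big)+16\zeta^2+ChdM^{-1/2}.$$

*Proof.* Condition on $a_{<l}$ and on everything drawn before step $l$. Those draws depend on $a$ only through $a_{<l}$, so $a_l$ still has law $\lambda$. The first list is thus an i.i.d. sample from $\lambda$. By exchangeability, $r$ is uniform and independent of both sorted lists. Hence $a'_l\sim\lambda'$, which proves the first claim by induction.

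Sorting gives the optimal coupling on the line. The conditional mean of $(a_l-a_l')^2$ is therefore $\mathbb E\,W_2^2(\hat\lambda,\hat\lambda')$, where the hats denote the empirical measures of the two lists.

Let $\Gamma_l=N(m_l,h)$. Drawing $M$ independent pairs from an optimal coupling of $\lambda$ and $\Gamma_l$ shows that
$$\mathbb E\,W_2^2(\hat\lambda,\Gamma_l)\le2W_2^2(\lambda,\Gamma_l)+ChM^{-1/2}.$$
Let $\lambda^\circ$ be the law of the untruncated $A_l$ given $[A_{<l}]=a_{<l}$. By (2),
$$W_2^2(\lambda,\Gamma_l)\le2\cdot4^{-\beta}+4h\,\mathrm{KL}(\lambda^\circ\|\Gamma_l).$$
Convexity of relative entropy and the chain rule give
$$\sum_l\mathbb E\,\mathrm{KL}(\lambda^\circ\|\Gamma_l)\le\sum_l\mathbb E\,\mathrm{KL}\big(\mathrm{law}(A_l\mid A_{<l})\,\|\,\Gamma_l\big)=\mathrm{KL}(P\|\Gamma).$$
The same bounds hold for $P'$. Insert them into $W_2^2(\hat\lambda,\hat\lambda')\le2W_2^2(\hat\lambda,\Gamma_l)+2W_2^2(\hat\lambda',\Gamma_l)$ and sum over $l$. ∎

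The procedure never uses $\Gamma$, which appears only in the analysis.

**Lemma 13.** *Let $\Gamma=N(m,hI)$ and $Q\propto e^{-\psi}\Gamma$, where $\nabla\psi$ is $L$-Lipschitz and $Lh\le1/4$. Every $P$ with finite second moment satisfies*
$$\mathrm{KL}(P\|\Gamma)\le2\,\mathrm{KL}(P\|Q)+4h\,\mathbb E_\Gamma\|\nabla\psi\|^2.$$

*Proof.* We may assume $\mathrm{KL}(P\|Q)<\infty$. Put $K=\mathrm{KL}(P\|\Gamma)$ and $v^2=\mathbb E_\Gamma\|\nabla\psi\|^2$. By Jensen's inequality,
$$K=\mathrm{KL}(P\|Q)-\mathbb E_P\psi-\log\mathbb E_\Gamma e^{-\psi}\le\mathrm{KL}(P\|Q)+\mathbb E_\Gamma\psi-\mathbb E_P\psi<\infty.$$
Couple $P$ and $\Gamma$ optimally and expand $\psi$ around the Gaussian point. With $\omega=W_2(P,\Gamma)$, inequality (2) gives
$$\mathbb E_\Gamma\psi-\mathbb E_P\psi\le v\omega+\tfrac L2\omega^2\le2hv^2+\tfrac{\omega^2}{8h}+\tfrac L2\omega^2\le2hv^2+\tfrac K2.$$
Rearranging proves the claim. ∎

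## B Proof of Efficient Transport (Theorem 4)

Set $s=(\delta/(10d))^2$ and $L=s^{-2}$. Let $h\le s^2/4$ be an inverse polynomial, to be fixed in Step 3. Put $T=\lceil3d/h\rceil$ and $M=\lceil h^{-4}\rceil$. Then $h\le s\le\sigma^2$ and $Lh\le1/4$.

Since $\beta\ge d$, the truncation error $\zeta$ is exponentially small. In particular, $\zeta\le h^2$ for large $d$. The letter $B$ denotes polynomials in $d$ that **do not depend on $h$**.

### Step 1: The forward chain

Let $\pi=\mu*N(0,sI)$, with density $e^{-V}$. By tensorization, $\pi$ satisfies $\mathrm{LSI}(\sigma^2+s)$. Let $m(u)$ and $\Sigma(u)$ be the posterior mean and covariance of a point of $\mu$, given its noisy version $u$. Then
$$\nabla V(u)=\frac{u-m(u)}{s},\qquad\nabla^2V(u)=\frac Is-\frac{\Sigma(u)}{s^2}.$$
As $\mu$ is supported in the unit ball, $\nabla V$ is $L$-Lipschitz and $\|\nabla V(u)\|\le(\|u\|+1)/s$.

Below, $G,G_0,G_1,\dots$ are independent standard Gaussian vectors. Call $(U,Y)$ the *stationary pair* if $U\sim\pi$ and $Y=U+\sqrt h\,G$. In this pair, the law of $U$ given $Y=y$ is
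$$Q_y(du)\propto\exp\big(-V(u)-\|u-y\|^2/(2h)\big)\,du.$$
Starting from $(W,X)$, define
$$U_0=X+\sqrt s\,G,\qquad Y_t=U_t+\sqrt h\,G_t,\qquad U_{t+1}\sim Q_{Y_t}\quad(0\le t<T).$$
Markov kernels preserve domination of measures, so
$$\mathrm{law}(Y_t)\le\Lambda\,\mathrm{law}(Y)\quad\text{for all }t.\tag{3}$$

Let $E_t=E_t(w)=\mathrm{KL}(\mathrm{law}(U_t\mid w)\,\|\,\pi)$. Data processing gives $E_0\le\mathrm{KL}(\nu_w\|\mu)$. Since $\nu_w\le\Lambda\mu/\mathbb P(W=w)$ and $W$ has polynomial length, $\mathbb E\,E_0(W)\le B$.

The chain is the proximal sampler for $\pi$. Chen et al. (2022) prove that, if the target satisfies $\mathrm{LSI}(\tau^2)$, each step of size $h$ divides the relative entropy to the target by at least $(1+h/\tau^2)^2$. Taking $\tau^2=\sigma^2+s$ gives
$$E_{t+1}\le\Big(1-\frac h{3\sigma^2}\Big)E_t,\qquad\text{and hence}\qquad\mathbb E\,E_T(W)\le Be^{-d}.\tag{4}$$

Given $w$, the pair $(U_t,Y_t)$ has relative entropy $E_t$ with respect to the stationary pair. By data processing, its second marginal has relative entropy at least $E_{t+1}$. The chain rule therefore yields
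$$\mathbb E\big[\mathrm{KL}\big(\mathrm{law}(U_t\mid w,Y_t)\,\|\,Q_{Y_t}\big)\,\big|\,w\big]\le E_t-E_{t+1}.\tag{5}$$

### Step 2: The ideal algorithm

For now, assume exact conditional samplers. Start from $a_T\sim\mathrm{law}([U_T]\mid w)$. For $t=T-1,\dots,0$:

1. Draw $y$ from the law of $[Y_t]$ given $W=w$ and $[U_{t+1}]=a_{t+1}$.
2. Obtain $a_t$ from $a_{t+1}$ by rank matching, with
$$P=\mathrm{law}(U_{t+1}\mid w,[Y_t]=y),\qquad P'=\mathrm{law}(U_t\mid w,[Y_t]=y).$$

Finally, output a sample $x'$ of $[X]$ given $W=w$ and $[U_0]=a_0$.

By Lemma 12 and induction, the pairs $(a_{t+1},y)$, $(a_t,y)$ and $(a_0,x')$ have, given $w$, the same laws as the corresponding truncated pairs in the forward chain. In particular, $x'$ has the law of $[X]$ given $w$. Moreover, when $w\sim W$, **every conditional sampler is called on a value with exactly its law in the forward chain**.

### Step 3: The distance traveled

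Fix $t$. Write $y=[Y_t]$ and $\Gamma_y=N(y-h\nabla V(y),hI)$. Then $Q_{Y_t}\propto e^{-\psi}\Gamma_y$, where
$$\psi(u)=V(u)-\big\langle\nabla V(y)+(Y_t-y)/h,\ u\big\rangle.$$
The gradient of $\psi$ is $L$-Lipschitz, and
$$v_t^2:=\mathbb E_{\Gamma_y}\|\nabla\psi\|^2\le2L^2\big(hd+h^2\|\nabla V(y)\|^2\big)+2\zeta^2/h^2.$$
By (3), $\mathbb E\|\nabla V(y)\|^2\le\Lambda(2+\sqrt{2d})^2/s^2$. Thus $\mathbb E\,v_t^2\le Bh$.

Apply Lemma 13 to $\mathrm{law}(U_t\mid w,Y_t)$ and to $\mathrm{law}(U_{t+1}\mid w,Y_t)=Q_{Y_t}$. The measure $\Gamma_y$ depends only on $[Y_t]$. By convexity, conditioning on $[Y_t]$ instead of $Y_t$ cannot increase the mean relative entropy to $\Gamma_y$. Together with (5), this gives
$$\mathbb E\big[\mathrm{KL}(P\|\Gamma_y)+\mathrm{KL}(P'\|\Gamma_y)\,\big|\,w\big]\le2(E_t-E_{t+1})+8h\,\mathbb E[v_t^2\mid w].$$
Lemma 12 now shows that
$$\mathbb E\big[\|a_{t+1}-a_t\|^2\,\big|\,w\big]\le32h(E_t-E_{t+1})+e_t(w),\tag{6}$$
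where
$$e_t(w)=128h^2\,\mathbb E[v_t^2\mid w]+16\zeta^2+ChdM^{-1/2},\qquad\mathbb E\,e_t(W)\le Bh^3.$$

By (4), $E_t-E_{t+1}\ge hE_t/(3\sigma^2)$. For $E_t>0$ it follows that
$$\sqrt{h(E_t-E_{t+1})}\le\sqrt3\,\sigma\,\frac{E_t-E_{t+1}}{\sqrt{E_t}}\le2\sqrt3\,\sigma\big(\sqrt{E_t}-\sqrt{E_{t+1}}\big).$$
If $E_t=0$, the two outer terms vanish. Take square roots in (6), sum over $t$, and add the final move from $a_0$ to $x'$. Since $2\sqrt{96}<20$,
$$\mathbb E\big[\|a_T-x'\|\,\big|\,w\big]\le20\sigma\sqrt{\mathrm{KL}(\nu_w\|\mu)}+e(w)+\sqrt{sd}+2\zeta,\tag{7}$$
where $e(w)=\sum_t\sqrt{e_t(w)}$.

We have $\mathbb E\,e(W)\le T\sqrt{Bh^3}\le4d\sqrt{Bh}$. As $B$ does not depend on $h$, we can fix an inverse polynomial $h$ for which $\mathbb E\,e(W)\le\delta^2/4$.

### Step 4: The truncated chain is samplable

We simulate $(W,[X],[U_0],[Y_0],\dots,[U_T])$ one entry at a time. The pair $(W,[X])$ is samplable by assumption.

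In a step that adds noise, we add it to the truncated state. This changes the law of the next state by at most $\zeta/\sqrt h$ in total variation. The same argument shows that the truncated stationary pair $([U],[Y])$ is samplable.

In a resampling step, we use the algorithm that Fact 1 provides for $[U]$ given $[Y]$, with error $1/q$. This introduces two errors.

- The algorithm conditions on $[Y_t]$ instead of $Y_t$. Each $Q_y$ is $1/(2h)$-strongly log-concave, so it satisfies $\mathrm{LSI}(2h)$. This gives $\mathrm{KL}(Q_y\|Q_{y'})\le\|y-y'\|^2/h$. Two points with the same truncation are within $2\zeta$, so Pinsker's inequality bounds this error by $2\zeta/\sqrt h$.
- Its accuracy is guaranteed under the law of $[Y]$. By (3), its mean error on $[Y_t]$ is at most $\Lambda/q$.

Couple the simulation with the true chain until they first disagree. The total error is at most $T\Lambda/q$, plus the error in sampling $(W,[X])$, plus an exponentially small term. This can be made smaller than any inverse polynomial.

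### Step 5: The efficient algorithm

The ideal algorithm makes polynomially many calls. Each asks for one part of the truncated chain given another part. There are only $O(Td)$ types of call, specified by the time, the coordinate and the variable requested.

Apply Fact 1 a second time, to the following pair. Choose a type uniformly, sample the chain as in Step 4, reveal the type and the conditioning value, and hide the requested value. We obtain one efficient sampler whose mean error on every type is below any prescribed inverse polynomial. The sampler of Step 4 is fixed before this one is chosen, so the two uses of Fact 1 are not circular. If there are several instances, include a uniform index in the revealed string in both uses.

On input $(w,x)$, the algorithm $\mathcal T$ sets $a_T=[\,[x]+\sqrt s\,G\,]$ and runs Step 2 with this sampler. It returns $0$ if the result is not a point of $\mathcal X$.

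Let $\eta(w)$ be the total variation distance between the real and ideal laws of $(a_T,x')$ given $w$. By (4) and Pinsker's inequality, the starting points differ by an exponentially small amount in total variation, on average over $w$. By Step 2, all calls of the ideal run have the laws under which the sampler is accurate. Coupling the two runs until their first disagreement therefore gives $\mathbb E\,\eta(W)\le\delta^2/8$, once the sampler is accurate enough.

By Markov's inequality, $e(w)+2\eta(w)\le\delta/2$ with probability at least $1-\delta$. For such $w$, claim 1 holds. For claim 2, use
$$\|x'-x\|\le\min\{2,\|x-a_T\|\}+\min\{2,\|a_T-x'\|\}.$$
For large $d$, the mean of the first term and the quantity $\sqrt{sd}+2\zeta$ are each at most $\delta/5$. The mean of the second term is at most the right side of (7) plus $2\eta(w)$. The total is at most $20\sigma\sqrt{\mathrm{KL}(\nu_w\|\mu)}+\delta$. ∎

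## C Proof of the Law of Robustness (Theorem 5 and Corollary 6)

*Proof of Theorem 5.* Let $\sigma^2=c/d$, and let $\delta\le1/(4kd)$ be an inverse polynomial. Choose a precision $\beta\ge d$ at least as fine as those of the learner and the classifier.

**The instances.** Sample a training set together with its component indices, and run the learner.

- If $f_w$ is $\varepsilon$-split, put $W=w$. Let $X_{j,b}$ be uniform among the training inputs from component $j$ that $f_w$ labels $b$.
- Otherwise put $W=\bot$, and draw $X_{j,b}$ afresh from $\mu_j$.

These $2k$ instances are jointly samplable, and $\mathrm{law}(X_{j,b})\le(n+1)\mu_j$. Theorem 4 provides algorithms $\mathcal T_{j,b}$.

Call $w\ne\bot$ *good* if all $2k$ conclusions of that theorem hold and $\mathbb P(W=w)\ge2^{-p}e^{-n}$. The probability that $W$ is neither $\bot$ nor good is at most $2k\delta+e^{-n}\le1/d$. Fix a good $w$, and write $\nu_{j,b}=\mathrm{law}(X_{j,b}\mid W=w)$.

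**The entropy bound.** Given $W=w$, the sequence $(j_i,x_i)_{i\le n}$ of components and inputs has density at most $2^pe^n$ with respect to its original product law. Its relative entropy is thus at most $p+n$.

Let $\rho(j,x)$ be the density of the average of its $n$ marginals, with respect to the original law of one pair. Relative entropy to a product measure is superadditive and convex, so
$$\sum_j\alpha_j\int\rho\log\rho\;d\mu_j\le\frac{p+n}{n}.$$
The input $X_{j,b}$ is chosen among at least $\varepsilon\alpha_jn$ candidates. Hence $\phi=d\nu_{j,b}/d\mu_j$ satisfies $\phi\le\rho(j,\cdot)/\varepsilon$. It follows that
$$\phi\log\phi\le\phi\log(1/\varepsilon)+\varepsilon^{-1}\rho\log_+\rho.$$
Use $\rho\log_+\rho\le\rho\log\rho+1/e$ and $\log(1/\varepsilon)\le1/(e\varepsilon)$. For each $b$, we obtain
$$\sum_j\alpha_j\,\mathrm{KL}(\nu_{j,b}\|\mu_j)\le\frac1\varepsilon\Big(\frac{p+n}n+\frac2e\Big)\le\frac{2(p+n)}{\varepsilon n}.\tag{8}$$

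**The attack.** On input $(w,x)$, compute $x_{j,b}=\mathcal T_{j,b}(w,x)$ for all $j$ and $b$. Among the candidates whose label differs from $f_w(x)$, return the one nearest to $[x]$. If there is none, return $[x]$. For every $j$, the cost is at most
$$2\zeta+\sum_{b=\pm1}\Big(\|x_{j,b}-x\|+2\cdot\mathbf 1\{f_w(x_{j,b})\ne b\}\Big).$$
Given $W=w$, the point $[X_{j,b}]$ always has label $b$. For $x\sim\mu_j$, each indicator therefore has mean at most $\delta$. Average over $j$, and apply Jensen's inequality and (8). For large $d$,
$$S_{\mathcal A}(f_w)\le20\sigma\sum_b\sum_j\alpha_j\sqrt{\mathrm{KL}(\nu_{j,b}\|\mu_j)}+7\delta\le40\sqrt2\,\sigma\sqrt{\frac{p+n}{\varepsilon n}}+7\delta.$$
Since $7\delta\le2\sigma$ and $40\sqrt2+2<60$, this proves (1). ∎

*Proof of Corollary 6.* For part 1, give the learner $n$ further examples, which it ignores. Let $\hat R'$ be the empirical risk on them. By Hoeffding's inequality, the following hold except with exponentially small probability:

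- $R(f_w)-\hat R'(f_w)<\varepsilon/4$;
- $\hat R'(b)-\hat R(b)<\varepsilon/2$ for both constant classifiers $b$.

Suppose $f_w$ is not $(\varepsilon/8)$-split on the $2n$ examples. Then it differs from some constant $b$ on fewer than $\varepsilon n/4$ of them, and the two bounds give $R(f_w)-\hat R(f_w)<\varepsilon$. So a gap of at least $\varepsilon$ forces $f_w$ to be $(\varepsilon/8)$-split. Apply Theorem 5 with $2n$ and $\varepsilon/8$, and note that $120\sqrt2<170$.

For part 2, a Chernoff bound shows that each label occurs at least $\varepsilon\alpha_jn$ times in each component $j$, except with probability $2ke^{-\varepsilon\sqrt d/4}$. Every interpolator is then $\varepsilon$-split. ∎

## D Proof of Interpolation by Fingerprints (Theorem 8)

Fix a polynomial precision $\beta\ge d$ at least as fine as that of $g$. Take $a$ from Fact 2 and set $\kappa=\lfloor d^{\theta/(2a)}\rfloor$. Every large $\kappa$ arises from at least one and at most polynomially many $d$. Encode truncated inputs injectively as strings of a polynomial length $\ell(\kappa)$.

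The learner draws a key $K$. It stores $K$ and the list
$$\mathcal L=\{H_K([x_i]):g(x_i)\ne y_i\}.$$
With padding, this takes $(n+2)\kappa^a\le nd^\theta$ bits for large $d$. Define $f_w(x)=-g(x)$ if $H_K([x])\in\mathcal L$, and $f_w(x)=g(x)$ otherwise.

Say that a point $z$ *collides* if $[z]\ne[x_i]$ and $H_K([z])=H_K([x_i])$ for some $i$. Given the training set and the key, let $\chi$ be the probability that a fresh input $x$, or the output $x'$ of the attack on it, collides. Let $\mathcal G$ be the event that no training input collides and $\chi\le1/d$.

**The event $\mathcal G$ is likely.** Suppose that $\mathbb P(\mathcal G^c)>1/d$ for all large $d$. We construct an adversary for Fact 2.

1. Given $\kappa$, pick the least corresponding $d$. Sample a training set and a uniform index $I\le n$, and name $[x_I]$.
2. On receiving $K$, build $w$ and run $\mathcal A$ on a fresh $x$ to obtain $x'$.
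3. Search $[x],[x'],[x_1],\dots,[x_n]$ for a string other than $[x_I]$ with the same hash.

With exact samples, one of these points collides with probability at least $1/d^2$. The index $I$ is independent of the rest of the experiment, so the adversary succeeds with probability at least $1/(nd^2)$. A sufficiently accurate sampler loses at most half of this. This holds for all large $\kappa$, which contradicts Fact 2. Hence $\mathbb P(\mathcal G)\ge1-1/d$ for infinitely many $d$.

**The claims hold on $\mathcal G$.** If the truncated training inputs are distinct, then so are their hashes. The prediction is then flipped on exactly those training inputs that $g$ misclassifies, which proves claim 1.

A point that does not collide, and whose truncation is not that of a training input, receives the label given by $g$. This proves claim 2.

For claim 3, suppose that neither $x$ nor $x'$ collides. There are four cases.

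- If the attack fails, its cost is $2\ge D(x)$.
- If $[x]=[x_i]$ for some $i$, then $D(x)\le2\zeta$.
- If the attack succeeds and $[x']=[x_i]$ for some $i$, its cost is at least $D(x)-2\zeta$.
- Otherwise $f_w$ agrees with $g$ at both points, so the cost is at least $h_g(x)$.

In each case the cost is at least $\min\{h_g(x),D(x)\}-2\zeta$. Since this minimum is at most $2$,
$$S_{\mathcal A}(f_w)\ge\mathbb E_x\min\{h_g(x),D(x)\}-2\zeta-2\chi.$$
For large $d$, the last two terms total at most $3/d$. ∎

## E Optimality of the Radius (Remark 7)

We adapt the projection construction of Bubeck & Sellke (2021). Consider the sphere with random labels, and let $400\log n\le m\le d$. Store the signs of the first $m$ coordinates of each positive example, and predict $+1$ exactly on the stored patterns. This takes $p=O(nm)$ bits and interpolates with probability at least $1-n^22^{-m}$.

Write a fresh input as $G/\|G\|$, and fix a stored pattern. Independently for each $l\le m$, the coordinate $G_l$ has the wrong sign and modulus at least $1/2$ with probability above $0.3$. By Hoeffding's inequality, at least $m/4$ coordinates do so, except with probability $e^{-m/200}\le n^{-2}$.

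With probability $1-o(1)$, this holds for all stored patterns and $\|G\|\le2\sqrt d$. The input is then at distance at least $\tfrac18\sqrt{m/d}$ from the positive class. Reading the signs from a truncation with $\beta\ge d$ changes these estimates by exponentially small amounts. Hence, for large $d$ and every attack,
$$S_{\mathcal A}(f)\ge S(f)\ge\tfrac1{10}\sqrt{m/d}=\Omega\big(\sqrt{p/(nd)}\big).\qquad∎$$
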